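# A Short Proof of the Stability of Graph Convolutional Networks under Edge Rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph convolutional networks change their output only slightly when a few edges are rewired between nodes of high degree. Kenlay, Thanou and Dong made this precise with a bound involving only the depth, the weights, the node degrees and the number of rewirings at each node. Their argument combines a spectral estimate, two matrix norm inequalities and two recursions over the layers. In this work, we prove their bound from one Cauchy–Schwarz estimate and one recursion. The estimate that shows a graph convolution to be non-expansive also controls the perturbation, once it is applied to the graph of changed edges. The proof is self-contained, uses no eigenvalues, and gives a bound that is never weaker and can be stronger by an arbitrarily large factor.

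## I. Introduction

A graph convolutional neural network (GCNN) computes node representations by repeatedly mixing features along the edges of a graph. The graph available at inference time may be noisy or deliberately altered, so one would like to know how far the representations can move when edges change. Such a guarantee is most useful when it is stated in quantities that can be read off the graph.

Kenlay, Thanou and Dong [1] gave a guarantee of this kind for the multilayer graph convolutional network (GCN) [2] under double edge rewiring, an operation that preserves every degree. Their proof treats the graph, the perturbation and the weights with three different tools. It then follows the size of the features and the size of the error through the network separately.

Our goal is to prove their main result [1, Corollary 1] with less. We rely on two observations. First, the changed edges form a graph, and the error matrix is dominated entrywise by a multiple of the normalised adjacency matrix of that graph. The perturbation therefore needs no tool of its own. Second, the error made so far and an allowance for the remaining layers can be added into one quantity, which grows at each layer by at most the norm of the weight matrix. The hidden features therefore need no bound of their own.

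## II. Related work

The closest work is [1], to which the theorem is due. Its proof has five ingredients:

1. the spectrum of the normalised augmented adjacency matrix lies in $[-1,1]$;
2. the error matrix satisfies $\|\mathbf E\|_2^2\le\|\mathbf E\|_1\|\mathbf E\|_\infty$, and its row sums can be evaluated and bounded;
3. a product inequality relates the Frobenius and operator norms;
4. a recursion bounds the norm of the hidden features;
5. an induction, using the solution of that recursion, bounds the error.

The first fact and the inequality in the second are quoted without proof. The base case of the induction also passes through polynomial filters and a lemma of Levie et al. [3]. That detour disappears if the induction starts at depth zero, so we do not count its removal as a simplification.

The later treatments that we know reuse these ingredients. The row sum method is extended to perturbations that change degrees in [4], and to random perturbations in [5]. Gany et al. [6] use counterparts of ingredients 3–5 for graph isomorphism networks, together with the inequality in ingredient 2. For ordinary feedforward networks, the two-recursion scheme already appears in Neyshabur et al. [7, Lemma 2].

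Below, one lemma and a check on individual matrix entries replace ingredients 1–3, and one recursion replaces ingredients 4–5. The tools themselves are classical. Lemma 1 is a form of Schur's test [8], and its proof is the usual reason why a normalised adjacency matrix has norm at most one. Its maximum over edges is in the spirit of the bound $\lambda_{\max}\le\max_{uv\in\mathcal E}\sqrt{d_ud_v}$ of Berman and Zhang [9]; see [10] for other refinements of Schur's bound. We also keep the standard step of adding and subtracting a mixed term, as in [1], [7]. Our contribution is the reduction of the theorem to these two steps, and the sharper rewiring bound that results.

## III. Problem formulation

Let $\mathcal G$ be a finite simple undirected graph with node set $\mathcal V$, adjacency matrix $\mathbf A$ and degrees $d_u$. Its normalised augmented adjacency matrix $\mathbf\Delta$ has entries

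$$
\mathbf\Delta_{uv}=\frac{(\mathbf A+\mathbf I)_{uv}}{\sqrt{(d_u+1)(d_v+1)}}. \tag{1}
$$

A subscript $p$ denotes the corresponding object for a perturbed graph $\mathcal G_p$ on the same nodes, and $\mathbf E=\mathbf\Delta_p-\mathbf\Delta$. We write $\|\cdot\|_2$ for the Euclidean norm and its operator norm. The rows of a matrix $\mathbf Z$ are $\mathbf Z_u$, and $\|\mathbf Z\|_F^2=\sum_u\|\mathbf Z_u\|_2^2$.

Given input features $\mathbf X^{(0)}=\mathbf X_p^{(0)}=\mathbf X\in\mathbb R^{|\mathcal V|\times d}$, a GCN with $L$ layers computes

$$
\mathbf X^{(l)}=\sigma\big(\mathbf\Delta\mathbf X^{(l-1)}\mathbf\Theta^{(l)}\big),\qquad
\mathbf X_p^{(l)}=\sigma\big(\mathbf\Delta_p\mathbf X_p^{(l-1)}\mathbf\Theta^{(l)}\big),\qquad 1\le l\le L.
$$

The weight matrices may have any compatible sizes. The activation $\sigma$ acts entrywise, is $1$-Lipschitz and satisfies $\sigma(0)=0$. The model in [1] is the case of ReLU, square weight matrices and input columns of unit norm.

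A *double edge rewiring* takes two disjoint edges $uv$ and $u'v'$ with no edge between them, and replaces them by $uu'$ and $vv'$. Suppose that $\mathcal G_p$ arises from a sequence of these operations, of which $R_u$ involve node $u$. Call a pair $uv$ *changed* if it is an edge of exactly one of $\mathcal G$ and $\mathcal G_p$. Let $\delta_u$ be the least $d_v$ over changed pairs $uv$. Define

$$
\varepsilon=\max_{u\in\mathcal V}\frac{2R_u}{\sqrt{(d_u+1)(\delta_u+1)}},
\qquad
\kappa=\max_{uv\text{ changed}}\frac{2\sqrt{R_uR_v}}{\sqrt{(d_u+1)(d_v+1)}}.
$$

A node in no changed pair contributes zero to $\varepsilon$, and an empty maximum is zero. The result of [1] is

$$
\big\|\mathbf X^{(L)}-\mathbf X_p^{(L)}\big\|_F\le\sqrt d\,L\,\varepsilon\prod_{l=1}^L\big\|\mathbf\Theta^{(l)}\big\|_2 . \tag{2}
$$

We give the basic estimate in Sec. IV, apply it to rewiring in Sec. V, and deduce (2) in Sec. VI-A.

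## IV. Stability of a graph convolution

We say that a matrix $\mathbf M$ has *gain at most* $c\ge0$ if

$$
\|\mathbf M\mathbf Z\mathbf\Theta\|_F\le c\,\|\mathbf Z\|_F\|\mathbf\Theta\|_2
$$

for all $\mathbf Z$ and $\mathbf\Theta$ of compatible sizes. This can be certified one entry at a time.

**Lemma 1.** *Let $\mathbf M$ be a real symmetric matrix with $m_u$ non-zero entries in row $u$. If $\sqrt{m_um_v}\,|\mathbf M_{uv}|\le c$ for all $u,v$, then $\mathbf M$ has gain at most $c$.*

*Proof.* Write $u\sim v$ when $\mathbf M_{uv}\neq0$. Row $u$ of $\mathbf M\mathbf Z\mathbf\Theta$ is the sum of the $m_u$ vectors $\mathbf M_{uv}\mathbf Z_v\mathbf\Theta$ with $v\sim u$. By Cauchy–Schwarz and then the hypothesis,

$$
\|\mathbf M\mathbf Z\mathbf\Theta\|_F^2
\le\sum_u\sum_{v\sim u}m_u\mathbf M_{uv}^2\|\mathbf Z_v\mathbf\Theta\|_2^2
\le\sum_v\sum_{u\sim v}\frac{c^2}{m_v}\|\mathbf Z_v\|_2^2\|\mathbf\Theta\|_2^2
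\le c^2\|\mathbf Z\|_F^2\|\mathbf\Theta\|_2^2 .
$$

The last step holds because the sum over $u\sim v$ has $m_v$ terms. ∎

For the matrix in (1) we have $m_u=d_u+1$, and every non-zero entry equals $1/\sqrt{m_um_v}$. Hence $\mathbf\Delta$, and likewise $\mathbf\Delta_p$, has gain at most $1$.

## V. Robustness to edge rewiring

The same lemma applies to the error matrix. The number $m_u$ is now the degree of $u$ in the graph of changed pairs.

**Proposition 1.** *If $\mathcal G_p$ is obtained from $\mathcal G$ by double edge rewirings, then $\mathbf E$ has gain at most $\kappa$, and $\kappa\le\varepsilon$.*

*Proof.* Degrees are preserved, so by (1), $|\mathbf E_{uv}|$ equals $1/\sqrt{(d_u+1)(d_v+1)}$ on changed pairs and zero elsewhere. Each rewiring involving $u$ alters two pairs containing $u$, so $m_u\le2R_u$. Thus Lemma 1 applies with $c=\kappa$.

For the comparison, label a changed pair so that $R_u\ge R_v$. Then $\sqrt{R_uR_v}\le R_u$ and $d_v\ge\delta_u$, which gives $\kappa\le\varepsilon$. ∎

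Since only the inequality $m_u\le 2R_u$ is used, later rewirings are allowed to undo earlier ones.

## VI. Stability of GCNN models

### A. Multilayer GCN

The passage through the layers does not depend on how the graph was perturbed.

**Proposition 2.** *Let $\mathcal G$ and $\mathcal G_p$ be any two graphs on $\mathcal V$. If $\mathbf E$ has gain at most $c$, then*

$$
\big\|\mathbf X^{(L)}-\mathbf X_p^{(L)}\big\|_F\le L\,c\,\|\mathbf X\|_F\prod_{l=1}^L\big\|\mathbf\Theta^{(l)}\big\|_2 .
$$

*Proof.* Add to the error after $l$ layers an allowance for the $L-l$ layers that remain:

$$
\Phi_l=\big\|\mathbf X^{(l)}-\mathbf X_p^{(l)}\big\|_F+(L-l)\,c\,\big\|\mathbf X^{(l)}\big\|_F .
$$

Fix $1\le l\le L$, and abbreviate $\mathbf Z=\mathbf X^{(l-1)}$, $\mathbf Z_p=\mathbf X_p^{(l-1)}$ and $\mathbf\Theta=\mathbf\Theta^{(l)}$. The activation increases neither distances nor norms, and $\mathbf\Delta\mathbf Z-\mathbf\Delta_p\mathbf Z_p=\mathbf\Delta_p(\mathbf Z-\mathbf Z_p)-\mathbf E\mathbf Z$. The gains of $\mathbf\Delta_p$, $\mathbf E$ and $\mathbf\Delta$ are at most $1$, $c$ and $1$, so

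$$
\begin{aligned}
\Phi_l&\le\|\mathbf\Delta_p(\mathbf Z-\mathbf Z_p)\mathbf\Theta\|_F+\|\mathbf E\mathbf Z\mathbf\Theta\|_F+(L-l)\,c\,\|\mathbf\Delta\mathbf Z\mathbf\Theta\|_F\\
&\le\big(\|\mathbf Z-\mathbf Z_p\|_F+(L-l+1)\,c\,\|\mathbf Z\|_F\big)\|\mathbf\Theta\|_2
=\Phi_{l-1}\big\|\mathbf\Theta^{(l)}\big\|_2 .
\end{aligned}
$$

The claim follows because $\Phi_0=Lc\|\mathbf X\|_F$ and $\Phi_L$ is the output error. ∎

Taking $c=\kappa$, as Proposition 1 permits, gives the main result.

**Corollary 1.** *If $\mathcal G_p$ is obtained from $\mathcal G$ by double edge rewirings, then*

$$
\big\|\mathbf X^{(L)}-\mathbf X_p^{(L)}\big\|_F
\le L\,\kappa\,\|\mathbf X\|_F\prod_{l=1}^L\big\|\mathbf\Theta^{(l)}\big\|_2
\le L\,\varepsilon\,\|\mathbf X\|_F\prod_{l=1}^L\big\|\mathbf\Theta^{(l)}\big\|_2 .
$$

*When the columns of $\mathbf X$ have unit norm, $\|\mathbf X\|_F=\sqrt d$ and we obtain (2).*

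### B. SGCN and polynomial filters

The proof of (2) is complete. The three propositions of [1] were not needed for it, and they now follow as consequences.

Any $\mathbf E$ has gain at most $\|\mathbf E\|_2$, as one sees by applying $\mathbf E$ column by column and $\mathbf\Theta$ row by row. Proposition 2 with $c=\|\mathbf E\|_2$ therefore gives [1, Proposition 3].

Next take $\sigma$ to be the identity, $L=K$, and all weight matrices except the last to be identities. This gives the bound $\sqrt d\,K\|\mathbf E\|_2\|\mathbf\Theta\|_2$ on the change in the logits $\mathbf\Delta^K\mathbf X\mathbf\Theta$ of the simple graph convolutional network (SGCN) [11], which is [1, Proposition 2].

With one input column and all weights equal to $1$, the same choice gives $\|\mathbf\Delta^k-\mathbf\Delta_p^k\|_2\le k\|\mathbf E\|_2$. For a polynomial $g(\lambda)=\sum_k\theta_k\lambda^k$, the triangle inequality then yields

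$$
\|g(\mathbf\Delta)-g(\mathbf\Delta_p)\|_2\le\sum_k k|\theta_k|\,\|\mathbf E\|_2 .
$$

This is [1, Proposition 1], except that there the self-loops may have any weight $\gamma\ge0$. That is, (1) is replaced by $(\mathbf\Delta_\gamma)_{uv}=(\mathbf A+\gamma\mathbf I)_{uv}/\sqrt{(d_u+\gamma)(d_v+\gamma)}$, where all $d_u+\gamma>0$. For this matrix, Cauchy–Schwarz with weights $(\mathbf A+\gamma\mathbf I)_{uv}$ gives

$$
\|\mathbf\Delta_\gamma\mathbf Y\|_F^2\le\sum_{u,v}\frac{(\mathbf A+\gamma\mathbf I)_{uv}}{d_v+\gamma}\|\mathbf Y_v\|_2^2=\|\mathbf Y\|_F^2 .
$$

Setting $\mathbf Y=\mathbf Z\mathbf\Theta$ shows that its gain is again at most $1$. Both of our propositions then hold with the same proofs, with $+\gamma$ in place of $+1$ in $\kappa$ and $\varepsilon$.

## VII. Discussion

We have derived the rewiring bound of [1] from one estimate, applied to the original graph, the perturbed graph and the graph of changed edges, followed by one recursion.

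The shorter route also refines the structural interpretation. Suppose that, in a $k$-regular graph, $R$ rewirings share one node and are otherwise disjoint. For $R\le k$ this can be arranged in a disjoint union of $R+1$ cliques on $k+1$ nodes. Then $\varepsilon=2R/(k+1)$, whereas $\kappa=2\sqrt R/(k+1)$. Concentrating the perturbation at a single node thus costs only a factor $\sqrt R$, provided that each of its partners is rewired once.

In the worst case, Corollary 1 is within a factor $\sqrt2$ of optimal for ReLU networks at every depth. Take four $k$-cliques $\{u_i\},\{v_i\},\{u_i'\},\{v_i'\}$, add the edges $u_iv_i$ and $u_i'v_i'$, and rewire each such pair of edges. Then $\kappa=\varepsilon=2/(k+1)$. Let $\mathbf s$ equal $1$ on the unprimed nodes and $-1$ on the primed nodes. Both $\mathbf\Delta$ and $\mathbf\Delta_p$ fix the all-ones vector $\mathbf 1$, while $\mathbf\Delta\mathbf s=\mathbf s$ and $\mathbf\Delta_p\mathbf s=(1-\kappa)\mathbf s$. With input $(\mathbf 1+\mathbf s)/\|\mathbf 1+\mathbf s\|_2$ and all weights equal to $1$, every feature is non-negative, so ReLU has no effect. The output error is $(1-(1-\kappa)^L)/\sqrt2$, which is asymptotic to $L\kappa/\sqrt2$ as $k\to\infty$.

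Degree preservation enters only in Proposition 1. A natural next step is to look for an equally short treatment of the perturbations in [4], where a change of degree also alters the entries of $\mathbf\Delta$ on edges that are kept.
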